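# Identification of Dynamic Systems with Data-Tuned Splines: Marginal Likelihood Loses a Quarter of the Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial differential equation (PDE) can be identified from noisy data by fitting cubic smoothing splines and applying the LASSO to their derivatives. The splines need a smoothing parameter, and the two standard ways to select it are marginal likelihood and generalized cross-validation (GCV). We ask which equation is learned under each rule.

Marginal likelihood learns the wrong equation. The fitted second derivative keeps a Gaussian error whose variance is one third of the mean square of $u_{xx}$, whatever the noise level. The estimated diffusion coefficient of the heat equation therefore converges to exactly $3/4$ of the truth. For periodic data in two and three dimensions, the factors are $1/2$ and $1/4$. No LASSO penalty restores consistency, and the normalized LASSO never selects the heat equation if a lower-order term lies within $30^\circ$ of $\pm u_{xx}$.

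GCV is consistent. When the solution has curvature at the boundary, we compute its leading error, which has order $M^{-1/6}$ for $M$ spatial points. Under an explicit nondegeneracy condition, no bandwidth that estimates $u_{xx}$ consistently improves this order. For the heat equation, multiplying the degrees of freedom in GCV by $5/4$ cancels the leading error in the diffusion coefficient.

## 1 Introduction

Zhao et al. [2020] proposed a two-stage method for PDE identification called SAPDEMI. The first stage fits a cubic smoothing spline to every snapshot and differentiates it. The second stage regresses the time derivative on a dictionary of spatial derivatives, with an $\ell_1$ penalty. The smoothing parameter $\alpha$ of the splines is an input to the algorithm. Since the noise level and the solution are unknown, a user will normally select $\alpha$ from the data. This paper asks what the method then converges to.

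There are two difficulties. The first is that the cubic spline penalizes $u_{xx}$, which is also a covariate of the regression. A rule that estimates $u$ well need not estimate this covariate consistently. The second is that a natural spline has zero second derivative at both ends, whereas the solution need not. Both effects bias the regression, and averaging over more snapshots removes neither.

We compute both effects exactly, and obtain three results. First, we find the limit of the whole regression problem under marginal likelihood, including its nonlinear terms, and deduce the consequences for estimation and selection. Second, we prove consistency under GCV and find the leading error. Third, we prove a lower bound that holds simultaneously over bandwidths and LASSO penalties, so it also covers data-driven and oracle choices.

Section 1.1 formulates the problem, and Section 1.2 discusses earlier work.

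### 1.1 Problem Formulation

Let $\Omega=[0,1]^2$, $\Delta=1/(M-1)$, $x_i=i\Delta$ and $t_n=n/(N-1)$. We observe
$$u_i^n=u(x_i,t_n)+\sigma\varepsilon_i^n,\qquad 0\le i<M,\quad 0\le n<N,$$
where the $\varepsilon_i^n$ are independent standard normal variables. The function $u$ solves
$$u_t=F(u,u_x,u_{xx}),\qquad F=\mathbf f^\top\boldsymbol\beta^*,\qquad \mathbf f(u,p,r)=(1,u,p,r,u^2,up,p^2,ur,pr,r^2)^\top. \tag{1}$$
This is the ten-term dictionary of Zhao et al. [2020]. We call the six features that do not contain $r$ *first-order features*. The subscript $r$ on a vector denotes its $u_{xx}$ coordinate.

We write $\langle\cdot\rangle$ for the average over the grid, $\|\phi\|=\langle\phi^2\rangle^{1/2}$, and $\int$ for integration over $\Omega$ unless limits are shown. The relevant measures of curvature are
$$E(t)=\int_0^1u_{xx}(x,t)^2dx,\qquad E=\int u_{xx}^2,\qquad \Gamma=\int_0^1\{u_{xx}(0,t)^2+u_{xx}(1,t)^2\}\,dt.$$

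### 1.2 Literature Review

Two lines of work are relevant. The first is recovery theory for differential equations. Kang et al. [2019] give a coherence condition for the LASSO, and Tod et al. [2021] show that the LASSO can fail even without noise. Zhao et al. [2020, 2021] and He et al. [2021] state support and error bounds for splines and local polynomials, respectively, with prescribed deterministic bandwidths. He and Kang [2026] tune a differentiation filter by an unbiased risk estimate and evaluate it numerically.

Other estimators avoid the biases studied here. Brunel [2008] and Gugushvili and Klaassen [2012] use weights that vanish at the boundary, for ordinary differential equations. Messenger and Bortz [2022] analyze the weak form, and Atchade and Mukherjee [2026] reach the parametric rate by debiasing. Our negative results concern the spline and LASSO pipeline, and do not apply to those estimators.

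The second line concerns the smoothing parameter. GCV is due to Craven and Wahba [1979], and Kim and Gu [2004] recommend inflating its degrees of freedom. Marginal likelihood is often preferred for its stability [see Wood, 2011], although Wahba [1985] showed that it undersmooths smooth functions.

The closest results to ours are those of Krivobokova [2013] and Serra and Krivobokova [2017, Theorem 1]. They obtain the exact asymptotic root of the likelihood equation for one curve. The bandwidth in our Theorem 3.1 is given by their formula. We prove the version needed here, which concerns global optimizers and is uniform over snapshots. The trace ratio behind our constant $3/4$ also appears in their analysis of credible sets.

We also use the boundary layer of Rice and Rosenblatt [1983], spline eigenvalue asymptotics [see Kou, 2003], and the idea of attenuation by measurement error [see Fuller, 1987]. We prove the required forms below. To our knowledge, the limiting regression problem, its consequences for PDE identification, the GCV expansion and the lower bound are new.

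Section 2 defines the estimators, Section 3 states the theory, and Section 4 gives examples. The proofs are in the appendices.

## 2 Method: SAPDEMI with a Data-Driven Smoothing Parameter

### 2.1 Estimate the Derivatives from the Data

For a snapshot $\mathbf y=(u_i^n)_i$, the spline $s$ minimizes
$$\Delta\sum_i\{y_i-s(x_i)\}^2+h^4\int_0^1s''(x)^2dx.$$
This is the criterion of Zhao et al. [2020] with unit weights and $h^4=\Delta(1-\alpha)/\alpha$. We call $h$ the bandwidth.

Let $m=M-2$. Let $\mathbf D$ be the $m\times M$ matrix with $(\mathbf D\mathbf y)_i=(y_{i-1}-2y_i+y_{i+1})/\Delta^2$. Let $\mathbf R=\operatorname{tridiag}(1,4,1)/6$, of size $m$, so that $\mathbf I/3\preceq\mathbf R\preceq\mathbf I$. The fitted values $\mathbf S_h\mathbf y$ and the interior second derivatives $\widehat{\mathbf r}$ satisfy [see Green and Silverman, 1994, Chapter 2]
$$\begin{gathered}
\mathbf S_h=(\mathbf I+h^4\mathbf D^\top\mathbf R^{-1}\mathbf D)^{-1},\qquad \widehat{\mathbf r}=\mathbf R^{-1}\mathbf D\mathbf S_h\mathbf y=\mathbf W\mathbf D\mathbf y,\qquad \mathbf W=(\mathbf R+h^4\mathbf D\mathbf D^\top)^{-1},\\
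\mathbf y-\mathbf S_h\mathbf y=h^4\mathbf D^\top\widehat{\mathbf r},\qquad \int_0^1s''^2dx=\Delta\,\widehat{\mathbf r}^\top\mathbf R\widehat{\mathbf r}.
\end{gathered}\tag{2}$$
We write $\widehat J=(\widehat u,\widehat u_x,\widehat u_{xx})$ for the grid values of $(s,s',s'')$, and $\widehat u_t$ for an estimate of the time derivative.

### 2.2 Select the Smoothing Parameter

The marginal likelihood rule, also called GML or REML, minimizes
$$V_{\rm ML}(h)=\frac{\operatorname{ave}_n\,\mathbf y_n^\top(\mathbf I-\mathbf S_h)\mathbf y_n}{\{\det_+(\mathbf I-\mathbf S_h)\}^{1/m}},$$
where $\det_+$ is the product of the $m$ nonzero eigenvalues. In *common tuning*, the average is over all snapshots. In *separate tuning*, each snapshot has its own criterion and bandwidth.

For a fixed $\gamma\ge1$, the rule GCV$_\gamma$ selects a common bandwidth by minimizing
$$V_\gamma(h)=\frac{\operatorname{ave}_n\,\mathbf y_n^\top(\mathbf I-\mathbf S_h)^2\mathbf y_n}{(M-\gamma\operatorname{tr}\mathbf S_h)^2}\qquad\text{subject to }\gamma\operatorname{tr}\mathbf S_h<M.$$
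Ordinary GCV is the case $\gamma=1$. Throughout, $\widehat h$ is any global minimizer, with the criteria extended by continuity to the ends of their ranges.

### 2.3 Identify the PDE Model

The coefficient estimate is any
$$\widehat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta}\ \tfrac12\|\widehat u_t-\mathbf f(\widehat J)^\top\boldsymbol\beta\|^2+\lambda\sum_j\omega_j|\beta_j|.$$
The *plain* LASSO has $\omega_j=1$, and the *normalized* LASSO has $\omega_j=\|f_j(\widehat J)\|$. Our statements apply to both unless one is named. Define
$$\widehat{\mathbf G}=\langle\mathbf f(\widehat J)\mathbf f(\widehat J)^\top\rangle,\qquad \mathbf z=\langle\mathbf f(\widehat J)\{\widehat u_t-F(\widehat J)\}\rangle.$$
The KKT conditions give
$$\big|\{\mathbf z-\widehat{\mathbf G}(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)\}_j\big|\le\lambda\omega_j\quad\text{for every }j. \tag{3}$$

## 3 Recovery Theory

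### 3.1 Model Assumptions

All limits are taken as $M\to\infty$, and limits of random quantities are in probability.

**Smoothness and sampling (A1).** The solution $u\in C^4(\Omega)$ and the noise level $\sigma>0$ are fixed, and $E>0$. Also, $M\le N\le M^{C_0}$ for a constant $C_0$.

**Accuracy of the response (A2).** $\|\widehat u_t-u_t\|=o_P(M^{-1/6})$.

Cubic splines in time with a bandwidth of order $N^{-1/5}$ satisfy (A2). This follows from Lemma A.4 with $x$ and $t$ exchanged. We assume neither boundary conditions nor mutual incoherence.

Two quantities recur:
$$a=2^{-3/2},\qquad v(h)=\frac{a\sigma^2}{4Mh^5}.$$
The second is the asymptotic variance of the noise in $\widehat u_{xx}$.

### 3.2 Main Theory

The first theorem describes the regression problem that marginal likelihood produces. Let $Z$ be standard normal, and put $J_v=(u,u_x,u_{xx}+\sqrt v\,Z)$.

**Theorem 3.1.** Assume (A1). Under common likelihood tuning, $\widehat h^5\sim 3a\sigma^2/(4ME)$. For every polynomial $\Psi(u,p,r)$ of degree at most four, with coefficients continuous on $\Omega$,
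$$\langle\Psi(\widehat J)\rangle\longrightarrow\int\mathbb E\,\Psi(J_v),\qquad v=E/3. \tag{4}$$
If $E(t)>0$ for all $t$, then (4) also holds under separate tuning, with $v=E(t)/3$.

*Proof.* See Appendix F. □

The limit does not depend on $\sigma$. When the data are cleaner, the likelihood smooths less, and the same error remains in $\widehat u_{xx}$. Informally, the likelihood sets the roughness of the fit to $\sigma^2\operatorname{tr}\mathbf S_h/(Mh^4)$, of which the noise supplies $\sigma^2\operatorname{tr}(\mathbf S_h-\mathbf S_h^2)/(Mh^4)$. The share left for the signal is $\operatorname{tr}\mathbf S_h^2/\operatorname{tr}\mathbf S_h\to3/4$.

**Corollary 3.1.** Assume (A2) and either setting of Theorem 3.1.

(a) Let $u_t=\nu u_{xx}+\sum_{j\in\mathcal S}\beta_j^*f_j$, where the $f_j$, $j\in\mathcal S$, are linearly independent first-order features. Let $\theta$ be the angle in $L^2(\Omega)$ between $u_{xx}$ and their span, with $\theta=\pi/2$ if $\mathcal S$ is empty. Least squares on the true terms gives
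$$\widehat\nu\longrightarrow\frac{3\sin^2\theta}{1+3\sin^2\theta}\,\nu.$$
In particular, $\widehat\nu\to\frac34\nu$ for the heat equation.

(b) Suppose that $F$ has no $r^2$ term, and that $\partial_rF$ does not vanish identically along $u$. There is $c>0$ such that, with probability tending to one, $|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|\ge c$ for every $\lambda\ge0$.

(c) Suppose that $F$ does not contain $r$, and that the six first-order features are linearly independent along $u$. Then $\widehat{\boldsymbol\beta}\to\boldsymbol\beta^*$ whenever $\lambda\to0$.

*Proof.* See Appendix F. □

One might hope that the correct terms are still selected. The next corollary decides this for the heat equation. Define
$$\rho_j=\frac{\left|\int u_{xx}\,\mathbb Ef_j(J_v)\right|}{\left\{E\int\mathbb Ef_j(J_v)^2\right\}^{1/2}}.$$
For a first-order feature, $\rho_j$ is the absolute cosine of its angle with $u_{xx}$.

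**Corollary 3.2.** Assume (A2) and either setting of Theorem 3.1. Let $u_t=\nu u_{xx}$ with $\nu\ne0$. Each of the following holds with probability tending to one.

(a) If $\max_{j\ne r}\rho_j>\sqrt3/2$, the normalized LASSO has support $\{u_{xx}\}$ for no $\lambda\ge0$. If $\max_{j\ne r}\rho_j<\sqrt3/2$, it has this support for some $\lambda$.

(b) Fix $\lambda_0<\frac14|\nu\int uu_{xx}|$. The plain LASSO selects a false term for every $\lambda\in[0,\lambda_0]$.

*Proof.* See Appendix F. □

Under common tuning, Theorem 3.1 also supplies a repair that does not need $\sigma$. We have $\widehat v=\|\widehat u_{xx}\|^2/4\to E/3$. Before taking grid averages, apply $1-\frac12\widehat v\,\partial_r^2+\frac18\widehat v^2\partial_r^4$ to the polynomials $\mathbf f\mathbf f^\top$ and $\mathbf f$. This is the Gaussian moment correction of Stefanski [1989]. It inverts the convolution in (4), so the corrected normal equations converge to the noise-free ones.

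The loss grows with the dimension. To state this without boundary effects, we use the torus $\mathbb T^d$ and a regular grid of $M^d$ points, with $M$ odd. Let $\mathcal L=(-\nabla^2)^j$ for an integer $j>d/4$. Each snapshot is fitted by penalized least squares over the trigonometric polynomials with frequencies $|k|_\infty<M/2$, with penalty proportional to $\int_{\mathbb T^d}(\mathcal Ls)^2$.

**Theorem 3.2.** Let $u$ be a smooth solution of $u_t=-\nu\mathcal Lu$ on $\mathbb T^d\times[0,1]$, with $\mathcal Lu\not\equiv0$. Let $N$ and $\sigma$ be as in (A1), and let $\|\widehat u_t-u_t\|\to0$. Under common likelihood tuning, least squares of $\widehat u_t$ on $-\mathcal Ls$ gives
$$\widehat\nu\longrightarrow\Big(1-\frac d{4j}\Big)\nu.$$

*Proof.* See Appendix F. □

For the heat equation, $j=1$, and the factors in dimensions one, two and three are $3/4$, $1/2$ and $1/4$.

We now turn to GCV. Let $\mathbf G=\int\mathbf f\mathbf f^\top$, evaluated along $u$. Let $\psi(y)=e^{-y}(\cos y+\sin y)$ and $J^y=(u,u_x,\{1-\psi(y)\}u_{xx})$. The boundary and the noise enter through the two vectors
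$$\mathbf b=\sqrt2\sum_{x\in\{0,1\}}\int_0^1\!\!\int_0^\infty\mathbf f(J^y)\{u_t-F(J^y)\}\,dy\,dt,\qquad \mathbf c=\int\Big(\partial_r\mathbf f\,\partial_rF+\tfrac12\mathbf f\,\partial_r^2F\Big).$$

**Theorem 3.3.** Assume (A1) and (A2), and use GCV$_\gamma$.

(a) The limit (4) holds with $v=0$. If $\mathbf G$ is invertible and $\lambda\to0$, then $\widehat{\boldsymbol\beta}\to\boldsymbol\beta^*$.

(b) If $\Gamma>0$, then $\widehat h/h_\gamma\to1$ and
$$\frac{\mathbf z}{h_\gamma}\longrightarrow\mathbf b-\frac{5a\Gamma}{8\gamma-5}\,\mathbf c,\qquad\text{where }\ h_\gamma=\left\{\frac{(8\gamma-5)\sigma^2}{20M\Gamma}\right\}^{1/6}. \tag{5}$$
If $\mathbf G$ is also invertible, then $|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|=O_P(\lambda+M^{-1/6})$. For $\lambda=o(M^{-1/6})$, the vector $(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)/h_\gamma$ then converges to $\mathbf G^{-1}$ times the limit in (5).

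(c) For the heat equation with $\Gamma>0$, least squares on $\widehat u_{xx}$ gives
$$\frac{\widehat\nu-\nu}{h_\gamma}\longrightarrow\frac{8\gamma-10}{8\gamma-5}\cdot\frac{a\Gamma}{E}\,\nu.$$

*Proof.* See Appendix G. □

In (c), the noise shrinks the estimate and the boundary layer inflates it. The two effects cancel at $\gamma=5/4$, for every solution with $\Gamma>0$ and every noise level. For the full dictionary such a cancellation is generally impossible, as the last theorem shows.

**Theorem 3.4.** Assume (A1) and (A2). Let $F=\nu r+H(u,p)$ with $\nu\ne0$. Suppose that some first-order feature $f_j$ satisfies
$$\sum_{x\in\{0,1\}}\int_0^1f_j\,u_{xx}\,dt\ne0. \tag{6}$$
There are $c,h_*>0$ such that, with probability tending to one,
$$\lambda+|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|\ge cM^{-1/6}$$
simultaneously for all common bandwidths $h\in[M^{-1/5},h_*]$, all $\lambda\ge0$ and all minimizers.

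*Proof.* See Appendix H. □

Outside this range of bandwidths, either the noise or the bias in $\widehat u_{xx}$ does not vanish. Within it, GCV attains the best possible order when $\mathbf G$ is invertible, and extra snapshots do not improve that order.

For $M=N$, Zhao et al. [2020] state bounds of order $N^{-57/140}\log N$ for the penalty and the error together. Their Lemma A.1 assumes that $u_{xx}$ vanishes at both ends. Theorem 3.4 shows that this assumption cannot be dropped. When $\Gamma=0$, the likelihood results and Theorem 3.3(a) still apply, but we do not determine the exact rate of GCV.

## 4 Examples

The following examples are computed in closed form. We report no simulations, and the conclusions are asymptotic in $M$.

### 4.1 Example 1: Failure of Selection despite Incoherence

For $AB\ne0$ and $\nu>0$, consider the solution
$$u=Ae^{-36\pi^2\nu t}\sin6\pi x+Be^{-100\pi^2\nu t}\sin10\pi x$$
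of the heat equation. Let $e_1,e_2$ be the squared $L^2$ norms of its two terms, and let $(\mu_1,\mu_2)=(36,100)$. Since $\mu_k^2+3600=136\mu_k$, the absolute cosine between $u$ and $u_{xx}$ is
$$\frac{\sum e_k\mu_k}{(\sum e_k\sum e_k\mu_k^2)^{1/2}}\ge\frac{120}{136}>\frac{\sqrt3}2.$$
Under likelihood tuning, the normalized LASSO therefore misses the heat equation for every $\lambda$. Under GCV, the proof of Corollary 3.2(a) applies with $v=0$ and threshold $1$. No other feature is proportional to $u_{xx}$, so some $\lambda$ selects the correct model.

The plain LASSO also fails for all small $\lambda$ under likelihood tuning, by Corollary 3.2(b). Yet the mutual incoherence condition of Zhao et al. [2020] holds. Indeed, the map $(x,Z)\mapsto(x+\frac12,-Z)$ changes the sign of $J_v$, and $\int u_xu_{xx}=0$. By (4),
$$\max_{j\ne r}\frac{|\langle f_j(\widehat J)\widehat u_{xx}\rangle|}{\|\widehat u_{xx}\|^2}\longrightarrow\frac{3|\int uu_{xx}|}{4E}\le\frac1{48\pi^2}.$$

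### 4.2 Example 2: The Exact Rate

Let $u=\sum_{k=1}^3e^{kx+\nu k^2t}$ with $\nu>0$. The triple $(u,u_x,u_{xx})$ is an invertible linear transform of the three exponentials. Their ten monomials of degree at most two have distinct exponents, so $\mathbf G$ is invertible. The constant feature satisfies (6). Hence full-dictionary least squares has error of exact order $M^{-1/6}$ under GCV. Under marginal likelihood, the error stays bounded away from zero for every $\lambda$.

## A Some Preliminaries

Put $\Lambda=(\log M)^2$. For a vector indexed by spatial nodes, let $|\phi|_k=(\Delta\sum_i|\phi_i|^k)^{1/k}$. The positive constants $c,C$ do not depend on $M$, $h$ or the snapshot, and $h_*$ is a sufficiently small constant.

To treat both smoothers together, consider numbers $0<\kappa_1\le\dots\le\kappa_m$ such that, for some $q>1$ and $c_0>0$,
$$ck^q\le\kappa_k\le Ck^q,\qquad \kappa_k\sim(c_0k)^q\ \text{ when }k\to\infty,\ k/m\to0. \tag{7}$$
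Set $s_k=(1+h^q\kappa_k)^{-1}$, $d_j=\sum_ks_k^j$ for $j=1,2$, and $d_0=-\sum_k\log(1-s_k)$.

**Lemma A.1.** Under (7), $d_1\le C/h$ for all $h>0$. If $h\to0$ and $mh\to\infty$, then
$$hd_1\to a_q,\qquad hd_2\to(1-1/q)a_q,\qquad hd_0\to qa_q,\qquad a_q=\frac1{c_0}\int_0^\infty\frac{dy}{1+y^q}.$$
The nonzero eigenvalues of $\mathbf D^\top\mathbf R^{-1}\mathbf D$ satisfy (7) with $q=4$, $c_0=\pi$ and $a_q=a$.

*Proof.* See Appendix B. □

For one snapshot, write $g=u_{xx}(\cdot,t)$, and let $\mathbf u$ be the noise-free data. Decompose $\widehat{\mathbf r}=\bar{\mathbf r}+\xi$, where $\bar{\mathbf r}=\mathbf{WDu}$ and $\xi=\sigma\mathbf{WD}\varepsilon$. Both vectors are set to zero at the end nodes. Define
$$\ell(x)=g(0)\,\psi\Big(\frac x{\sqrt2h}\Big)+g(1)\,\psi\Big(\frac{1-x}{\sqrt2h}\Big).$$
We will use $\int_0^\infty\psi=1$, $\int_0^\infty\psi^2=3/4$ and $\int_0^\infty(\psi'')^2=1$.

**Lemma A.2.** Uniformly in $t$ and $h\in[\Delta^{1/4},h_*]$,
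$$|\bar{\mathbf r}-g+\ell|_2\le Ch^{3/2},\qquad|\bar{\mathbf r}|_\infty\le C,\qquad|\mathbf u-\mathbf S_h\mathbf u|_2^2=ah^5\{g(0)^2+g(1)^2+O(h)\}.$$

*Proof.* See Appendix C. □

**Lemma A.3.** (i) Fix a bounded function $\phi$. With probability tending to one, for all snapshots and all $h\in[\Delta^{1/4},1]$,
$$|\xi|_\infty\le\Lambda\sqrt{v(h)},\qquad|\sigma\mathbf S_h\varepsilon|_2\le\Lambda h^2\sqrt{v(h)},\qquad|\langle\phi\xi\rangle|\le\Lambda\sqrt{v(h)/N}.$$

(ii) Let $h_n$ be deterministic, with $\max_nh_n\to0$ and $M\min_nh_n\to\infty$. Suppose that $\max_n|\widehat h_n/h_n-1|\to0$. For continuous $\phi$ and $k\le4$,
$$\Big\langle\phi\,\big\{\xi^n(\widehat h_n)/\sqrt{v(h_n)}\big\}^k\Big\rangle\longrightarrow\mathbb EZ^k\int\phi.$$

**Lemma A.4.** Let $\widetilde J=(u,u_x,u_{xx}-\ell+\xi)$ and $K=1+\Lambda\sqrt{v(h)}$. With probability tending to one, for all snapshots and all $h\in[\Delta^{1/4},h_*]$,
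$$|\widehat J|_\infty+|\widetilde J|_\infty\le CK,\qquad|\widehat J-\widetilde J|_2\le Ch\big\{h^{1/2}+\Lambda\sqrt{v(h)}\big\}.$$
This lemma uses only $u\in C^4$ and $N\le M^{C_0}$.

*Proof of Lemmas A.3 and A.4.* See Appendix D. □

For the last lemma, consider a symmetric smoother with fixed eigenvectors whose non-unit eigenvalues are the $s_k$, where $M/2\le m\le M^C$. Let $\theta_{nk}$ and $\eta_{nk}$ be the coordinates of $\mathbf u_n$ and $\varepsilon^n$ in its Euclidean orthonormal eigenbasis. Averaging over the set $I$ of snapshots used in the criterion, put
$$\Theta_k=\operatorname{ave}\theta_{nk}^2,\qquad U_k=\operatorname{ave}\eta_{nk}^2,\qquad B_j(h)=\sum_k(1-s_k)^j\Theta_k.$$

**Lemma A.5.** Assume (7). Suppose that, for some $E_I\in[c,C]$,
$$\sum_k\Theta_k\le Cm,\qquad \frac{B_1(h)}{mh^qE_I}\to1\quad\text{as }(M,h)\to(\infty,0). \tag{8}$$

(i) With probability tending to one, $|\sum_ks_k^j(U_k-1)|\le C\Lambda h^{-1/2}$ for all $h>0$ and $j=1,2$.

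(ii) Every minimizer of $V_{\rm ML}$ satisfies
$$\widehat h^{q+1}\sim\frac{(q-1)a_q\sigma^2}{qmE_I}.$$
This holds uniformly over polynomially many sets $I$ on which (8) is uniform.

(iii) Under (A1), the cubic spline satisfies (8) for common tuning, with $E_I=E$. If $\min_tE(t)>0$, it satisfies (8) uniformly for $I=\{n\}$, with $E_I=E(t_n)$. For GCV$_\gamma$, we have $\widehat h\to0$, and $\widehat h\ge cM^{-1/6}$ with probability tending to one. If $\Gamma>0$, then $\widehat h/h_\gamma\to1$.

*Proof.* See Appendix E. □

## B Proof of the Spectral Asymptotics

By (7), $d_1\le\sum_{k\ge1}(1+ch^qk^q)^{-1}\le C/h$. Write each $hd_j$ as an integral over $y>0$, with $k=\lceil y/h\rceil$. The integrands converge pointwise by (7). They are dominated by $(1+cy^q)^{-1}$ or by $\log(1+Cy^{-q})$. The three limits follow, because integration by parts gives
$$\int_0^\infty\frac{dy}{(1+y^q)^2}=\Big(1-\frac1q\Big)\int_0^\infty\frac{dy}{1+y^q},\qquad\int_0^\infty\log(1+y^{-q})\,dy=q\int_0^\infty\frac{dy}{1+y^q}.$$

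For the spline, let $\mathbf T=\operatorname{tridiag}(-1,2,-1)$, $\mathbf P=\mathbf{DD}^\top$ and $\mathbf P_0=\Delta^{-4}\mathbf T^2$. Then
$$\mathbf R=\mathbf I-\mathbf T/6,\qquad\mathbf P=\mathbf P_0+\Delta^{-4}(\mathbf e_1\mathbf e_1^\top+\mathbf e_m\mathbf e_m^\top). \tag{9}$$
The orthonormal vectors $(\sqrt{2\Delta}\sin\pi kx_i)_i$ diagonalize $\mathbf R$ and $\mathbf R^{-1}\mathbf P_0$. The respective eigenvalues are
$$R_k=1-\tfrac23\sin^2(\pi k\Delta/2),\qquad\kappa_k^0=16\Delta^{-4}\sin^4(\pi k\Delta/2)/R_k.$$
The $\kappa_k$ are the eigenvalues of $\mathbf R^{-1/2}\mathbf P\mathbf R^{-1/2}$. By (9) and interlacing, $\kappa_k\ge\kappa_k^0$ for all $k$, and $\kappa_k\le\kappa^0_{k+2}$ for $k\le m-2$. Also $\kappa_m\le48\Delta^{-4}$. This proves (7) with $c_0=\pi$. Finally, $\int_0^\infty(1+y^4)^{-1}dy=\pi2^{-3/2}$. □

## C Proof of the Bound on the Smoothing Bias

Let $L$ solve $L+h^4L''''=0$ on $[0,1]$, with $L=g$ and $L'=g'$ at both ends. Expand it in $\psi(y)$, $e^{-y}\sin y$ and their mirror images, where $y=x/(\sqrt2h)$. In the variable $y$, the matrix of the four boundary conditions is the identity up to exponentially small terms. The coefficients are therefore $g(0)+O(h)$, $O(h)$, $g(1)+O(h)$ and $O(h)$. For $j\le6$, this gives
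$$|L^{(j)}|_\infty\le Ch^{-j},\qquad|L^{(j)}-\ell^{(j)}|_2\le Ch^{3/2-j}. \tag{10}$$

Put $G=g-L$, and use the same letter for its vector of interior values. Since $G$ and $G'$ vanish at both ends,
$$\mathbf D^\top G=-L''+\chi,$$
where $\chi_i=O(1+\Delta^2h^{-4})$ at interior nodes and $\chi_i=O(h^{-2})$ at the two end nodes. As $\Delta\le h^4$, we have $|\chi|_2\le C$.

Taylor's formula gives
$$\mathbf RG=G+O(\Delta^2h^{-2}),\qquad h^4\mathbf DL''=-L+O(\Delta^2h^{-2}),\qquad\mathbf{Du}=g+O(\Delta^2).$$
Hence $e=\bar{\mathbf r}-G$ satisfies $(\mathbf R+h^4\mathbf{DD}^\top)e=O(\Delta^2h^{-2})-h^4\mathbf D\chi$. Taking the inner product with $e$, we obtain
$$\tfrac13|e|_2^2+h^4|\mathbf D^\top e|_2^2\le C\Delta^2h^{-2}|e|_2+Ch^4|\mathbf D^\top e|_2.$$
Thus $|e|_2\le Ch^2$ and $|\mathbf D^\top e|_2\le C$. With (10), the first bound of Lemma A.2 follows. The vector $\mathbf D^\top e$ is the second difference quotient of $e$ extended by zero. Summing it twice gives $|e|_\infty\le C$, and hence the second bound.

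Finally, (2) and (10) show that $\mathbf u-\mathbf S_h\mathbf u=h^4\mathbf D^\top\bar{\mathbf r}$ differs from $-h^4\ell''$ by $O(h^{7/2})$ in $|\cdot|_2$. Since $\Delta/h\le h^3$, a Riemann sum gives
$$|h^4\ell''|_2^2=h^8\,\frac{\sqrt2h}{4h^4}\,\{g(0)^2+g(1)^2+O(h)\}.$$
As $\sqrt2/4=a$, this proves the third bound. □

## D Proof of the Bounds on the Noise

**Variance bounds.** Let $\mathbf H=h^4\mathbf W^{1/2}\mathbf P\mathbf W^{1/2}$, so that $0\preceq\mathbf H\preceq\mathbf I$. The vectors $\xi$ and $h\partial_h\xi=-4h^4\mathbf{WP}\xi$ have covariance matrices
$$\sigma^2h^{-4}\mathbf W^{1/2}\mathbf H\mathbf W^{1/2}\qquad\text{and}\qquad16\sigma^2h^{-4}\mathbf W^{1/2}\mathbf H^3\mathbf W^{1/2}.$$
By (9), $\mathbf W\preceq\mathbf W_0=(\mathbf R+h^4\mathbf P_0)^{-1}$. The sine expansion gives $(\mathbf W_0)_{ii}\le C\Delta/h$. Put $\zeta=\xi/\sqrt{v(h)}$. Every entry of $\zeta$ and of $h\partial_h\zeta$ is then a centered Gaussian variable with variance at most $C$.

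**Proof of Lemma A.3(i).** At a fixed $h$, the expected maximum of the absolute values of these entries over the grid is $O(\sqrt{\log M})$. Integrating in $\log h$ gives
$$\mathbb E\sup_h\max_{i,n}|\zeta_i^n|=O\{(\log M)^{3/2}\}.$$
By independence of the snapshots, $\langle\phi\zeta\rangle$ and its derivative in $\log h$ have variance $O(1/N)$. Hence $\mathbb E\sup_h|\langle\phi\zeta\rangle|=O(N^{-1/2}\log M)$. Markov's inequality proves the first and third bounds.

With probability tending to one, all coordinates of all $\varepsilon^n$ in the eigenbasis of $\mathbf S_h$ are $O(\sqrt{\log M})$. Then $|\mathbf S_h\varepsilon|_2^2\le C\Delta(2+d_2)\log M$, which proves the second bound.

**Proof of Lemma A.3(ii).** We first show that
$$\Delta\sum_i|\operatorname{Var}\zeta_i-1|\to0\qquad\text{as }h\to0,\ Mh\to\infty. \tag{11}$$
The covariance of $\xi$ equals $\sigma^2h^{-4}(\mathbf W-\mathbf{WRW})$. Replacing $\mathbf W$ by $\mathbf W_0$ changes the matrix in parentheses by one of rank at most six and norm at most three. The absolute diagonal entries of this change sum to at most 18, so it contributes $O(h)$ to (11).

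Let $s_k^0=(1+h^4\kappa_k^0)^{-1}$ and $\mu_k=s_k^0(1-s_k^0)/R_k$. Then
$$(\mathbf W_0-\mathbf W_0\mathbf R\mathbf W_0)_{ii}=\Delta\sum_k\mu_k-\Delta\sum_k\mu_k\cos2\pi kx_i.$$
As in Appendix B, $h\sum_k\mu_k\to a/4$. By the discrete Parseval identity,
$$\Big|\sum_k\mu_k\cos2\pi kx\Big|_2^2\le\sum_k\mu_k^2\le C/h.$$
The cosine term thus contributes $O(h^{1/2})$ to (11), and (11) follows.

At the deterministic bandwidths $h_n$, (11) and the variance bounds show that $\mathbb E\langle\phi\zeta^k\rangle\to\mathbb EZ^k\int\phi$. The variance of $\langle\phi\zeta^k\rangle$ is $O(1/N)$.

To pass to $\widehat h_n$, fix a small $\delta>0$. If $|\log(\widehat h_n/h_n)|\le\delta$, then
$$\frac{|\xi^n(\widehat h_n)-\xi^n(h_n)|_4}{\sqrt{v(h_n)}}\le\int_{h_ne^{-\delta}}^{h_ne^\delta}\frac{|h\partial_h\xi^n|_4}{\sqrt{v(h_n)}}\,\frac{dh}h.$$
By Minkowski's inequality, the right side has fourth moment at most $C\delta^4$. Average over $n$, apply Hölder's inequality, and let $\delta\to0$. □

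**Proof of Lemma A.4.** Let $\varphi=s-u(\cdot,t)$ and $A=h^{1/2}+\Lambda\sqrt{v(h)}$. Lemma A.2 and the first two bounds of Lemma A.3(i) give the claims for the third coordinate. They also give $|\varphi|_2\le Ch^2A$. Since $s''$ is the linear interpolant of $\widehat{\mathbf r}$, we have $\|\varphi''\|_{L^2(0,1)}\le CA$.

Compare $\varphi'(x_i)$ with the difference quotient over $\lfloor h/\Delta\rfloor$ grid steps, taken toward the middle of the interval. The difference is at most the integral of $|\varphi''|$ over those steps. By Cauchy–Schwarz,
$$|\varphi'|_2\le C\big(h^{-1}|\varphi|_2+h\|\varphi''\|_{L^2(0,1)}\big)\le ChA.$$
The uniform bounds on $\varphi'$ and $\varphi$ follow by integration. □

## E Proof of the Asymptotics of the Selected Bandwidth

**A concentration event.** Put $T_k=\operatorname{ave}\theta_{nk}\eta_{nk}$. By Gaussian and chi-square tail bounds, except on an event of probability at most $Cm^2e^{-c\Lambda}$, every interval $\mathcal J$ of indices satisfies
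$$\Big|\sum_{k\in\mathcal J}(U_k-1)\Big|\le\Lambda|\mathcal J|^{1/2},\qquad\Big|\sum_{k\in\mathcal J}T_k\Big|\le\Lambda\Big(\sum_{k\in\mathcal J}\Theta_k\Big)^{1/2}. \tag{12}$$
A union bound covers polynomially many sets $I$. The rest of the proof is deterministic on this event.

The level sets of a monotone sequence are intervals, so we can integrate (12) over levels. Since $\#\{k:s_k>y\}\le Ch^{-1}y^{-1/q}$ and $s_k^2\le s_k$, this proves (i).

Let $w_k=(1-s_k)^j$, with $j=1$ for likelihood and $j=2$ for GCV. The largest weight is $w_m$, and $\sum_{w_k>y}\Theta_k\le B_j/y$. Integrating over levels again gives
$$\Big|\sum_kw_kT_k\Big|\le2\Lambda\sqrt{w_mB_j},\qquad\Big|\sum_kw_k(U_k-1)\Big|\le\Lambda w_m\sqrt m. \tag{13}$$
The numerator of the criterion is
$$Q_j=B_j+2\sigma\sum_kw_kT_k+\sigma^2\sum_kw_kU_k.$$
Put $\bar\sigma^2=\sigma^2\sum_kU_k/m$, which tends to $\sigma^2$. Normalize the criteria as $\bar V=V_{\rm ML}/(m\bar\sigma^2)$ and $\bar V=mV_\gamma/\bar\sigma^2$. Every sequence of bandwidths has a subsequence in one of the following three cases.

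**Case 1: $h\ge c$.** By (8) and monotonicity, $B_1\ge cm$. By Cauchy–Schwarz, $B_2\ge B_1^2/\sum_k\Theta_k\ge cm$. Also $\sum_kw_k=m-O(1)$. Now (13) gives $Q_j\ge(\sigma^2+c)m$ for large $M$, so $\liminf\bar V>1$.

**Case 2: $mh\le C$.** Let $y_k=m(1-s_k)/\sum_l(1-s_l)$. These numbers have mean one and are of order $(k/m)^q$. A fixed positive fraction of them are therefore below $1/2$. Also $\sum_kw_k\ge cmw_m$, so (13) gives $Q_j\ge(1-o(1))\sigma^2\sum_kw_k$. Up to a factor $1-o(1)$, the two normalized criteria are bounded below by
$$\exp\{\operatorname{ave}_k(y_k-1-\log y_k)\}\qquad\text{and}\qquad1+\operatorname{ave}_k(y_k-1)^2.$$
Again $\liminf\bar V>1$. The bounds in Cases 1 and 2 are uniform, so they extend to $h=\infty$ and $h=0$.

**Case 3: $h\to0$ and $mh\to\infty$.** By (i) and (13),
$$Q_j=m\bar\sigma^2+B_j-\sigma^2\sum_k(1-w_k)+O\{\Lambda(B_j+1/h)^{1/2}\}.$$
Here $B_j=o(m)$ and $B_j\ge cmh^{2q}$. Hence $B_j+1/h\ge cm^{1/(2q+1)}$, and the error term is $o(B_j+1/h)$. The denominators of the criteria are $e^{-d_0/m}$ and $\{m-\gamma d_1+O(1)\}^2$. Lemma A.1 now yields
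$$m(\bar V-1)=(1+o(1))\Big(\frac{B_j(h)}{\sigma^2}+\frac{c_*a_q}h\Big), \tag{14}$$
where $c_*=q-1$ for likelihood and $c_*=2\gamma-5/4$ for GCV with the cubic spline.

In Case 3, $\bar V\to1$. Every sequence of global minimizers therefore belongs to Case 3, and it minimizes the right side of (14) up to a factor $1+o(1)$.

**Proof of (ii).** By (8), the expression to minimize is asymptotic to $mE_Ih^q/\sigma^2+(q-1)a_q/h$. Its minimizer is the one stated. After rescaling by this minimizer, the expression is proportional to $y^q+q/y$. This function has a unique minimum at $y=1$ and diverges at both ends, which proves (ii). The argument allows $I$ to vary with $M$, so the conclusion is uniform.

**Proof of (iii).** Boundedness of $u$ gives $\sum_k\Theta_k\le Cm$. By (2),
$$\Delta B_1/h^4=\Delta\sum_k\kappa_ks_k\Theta_k=\operatorname{ave}_n\Delta\,(\mathbf{Du}_n)^\top\bar{\mathbf r}_n.$$
By Lemma A.2, this is $E_I+o(1)$ when $\Delta^{1/4}\le h\to0$. The expression decreases in $h$. At $h=0$ it is the average roughness of the interpolating natural splines, which is at most $\operatorname{ave}_nE(t_n)$ by their minimum-roughness property. This proves (8) for the smaller bandwidths as well.

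For GCV, Lemma A.2 gives $B_2=Mah^5(\Gamma+o(1))$ when $\Delta^{1/4}\le h\to0$. Comparing $\widehat h$ with $M^{-1/6}$ in (14) shows that $\widehat h\ge cM^{-1/6}$. If $\Gamma>0$, the expression in (14) is asymptotic to
$$a\{M\Gamma h^5/\sigma^2+(2\gamma-5/4)/h\}.$$
Its minimizer is $h_\gamma$, and we conclude as in (ii). □

## F Proof of the Results for Marginal Likelihood

**Proof of Theorem 3.1.** By Lemma A.5, $\widehat h_n/h_n\to1$ uniformly in $n$, where $h_n^5=3a\sigma^2/(4ME_I)$. Thus $v(h_n)=E_I/3$, and the bandwidths have order $M^{-1/5}$. By Lemma A.4 and $|\ell|_2\le Ch^{1/2}$,
$$\langle\Psi(\widehat J)-\Psi(u,u_x,u_{xx}+\xi)\rangle=O_P(\Lambda^3M^{-1/10}).$$
Expand the second polynomial in powers of $\xi$ and apply Lemma A.3(ii). □

By (A2) and Cauchy–Schwarz, we may replace $\widehat u_t$ by $u_t$ in the limits below. Since $u_t$ is continuous, (4) then gives the limits of all coefficients of the least-squares objective.

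**Proof of Corollary 3.1.** (a) Let $b$ be the coefficient of $\widehat u_{xx}$. The limiting Gram matrix is positive definite. Minimizing the limiting squared error over the other coefficients leaves
$$(\nu-b)^2E\sin^2\theta+b^2E/3,$$
whose minimizer is the stated limit.

(b) Differentiating the LASSO objective along the ray through a minimizer gives
$$\big\langle\mathbf f(\widehat J)^\top\widehat{\boldsymbol\beta}\,\{\widehat u_t-\mathbf f(\widehat J)^\top\widehat{\boldsymbol\beta}\}\big\rangle=\lambda\sum_j\omega_j|\widehat\beta_j|\ge0.$$
As a function of the coefficient vector, the left side converges uniformly on bounded sets. Since $F(J_v)=u_t+\sqrt vZ\,\partial_rF$, its limit at $\boldsymbol\beta^*$ is $-\int v(\partial_rF)^2<0$. With probability tending to one, it is therefore negative on a fixed neighborhood of $\boldsymbol\beta^*$. That neighborhood contains no minimizer for any $\lambda$.

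(c) Here $\mathbf z\to0$, so by (3) it suffices to show that the limit of $\widehat{\mathbf G}$ is invertible. Suppose that $\mathbf f(J_v)^\top\boldsymbol\beta=0$ almost everywhere. The coefficient of $Z^2$ gives $\beta_{r^2}=0$. The coefficient of $Z$ then gives $\beta_r+\beta_{ur}u+\beta_{pr}u_x=0$. By linear independence, these three coefficients vanish, and then so do the other six. □

**Proof of Corollary 3.2.** (a) Let $X_j$ be the columns scaled to unit norm, and let $c_j=\langle X_j\widehat u_t\rangle$. Then $|c_j|\to|\nu|\sqrt E\rho_j$, and $\rho_r=\sqrt3/2$.

A solution supported on $r$ has scaled coefficient $b$ with $|b|=|c_r|-\lambda$. The remaining KKT conditions are $|c_j-b\langle X_jX_r\rangle|\le\lambda$. If $|c_j|>|c_r|$, the left side is at least $|c_j|-|b|>\lambda$, so no such solution exists.

Conversely, suppose that $c_{\max}=\max_{j\ne r}|c_j|<|c_r|$. For $(c_{\max}+|c_r|)/2<\lambda<|c_r|$, all these conditions hold strictly. All minimizers have the same residual, so each has support $\{r\}$.

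(b) If no false term is selected, the coefficient $b$ of $\widehat u_{xx}$ is a soft-thresholded least-squares coefficient. Hence $0\le b/\nu\le3/4+o_P(1)$. The KKT condition for the feature $u$ gives
$$\lambda\ge|\langle\widehat u(\widehat u_t-b\widehat u_{xx})\rangle|\ge\tfrac14\Big|\nu\int uu_{xx}\Big|-o_P(1),$$
uniformly in $\lambda$. □

**Proof of Theorem 3.2.** Put $q=4j/d$, $m=M^d-1$ and $E=\int(\mathcal Lu)^2$, where the integral is over space and time. Write the fitting criterion as the mean squared residual plus $h^q\int_{\mathbb T^d}(\mathcal Ls)^2$.

The real Fourier basis diagonalizes the smoother, and the nonzero penalty eigenvalues are $|2\pi k|^{4j}$. Counting lattice points in balls gives (7). Rapid decay of the Fourier coefficients of $u$ gives (8). It also gives $\|\mathcal L\mathbf S_h\mathbf u-\mathcal Lu\|\to0$ as $(M,h)\to(\infty,0)$, where grid functions are identified with their trigonometric interpolants.

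At $h=\widehat h$, Lemmas A.1 and A.5 give
$$\|\sigma\mathcal L\mathbf S_h\varepsilon\|^2=\frac{\sigma^2}{M^dh^q}\sum_k(s_k-s_k^2)U_k\sim\frac{a_q\sigma^2}{qmh^{q+1}}\longrightarrow\frac E{q-1}.$$
The same lemmas give $\|\mathbf S_h\varepsilon\|\to0$. Since $\|\mathcal L^2\mathbf u\|$ is bounded, the cross term satisfies
$$\langle\mathcal L\mathbf u\cdot\mathcal L\mathbf S_h\varepsilon\rangle=\langle\mathcal L^2\mathbf u\cdot\mathbf S_h\varepsilon\rangle\to0.$$
Therefore $\widehat\nu\to\nu E/\{E+E/(q-1)\}=(1-1/q)\nu$. □

## G Proof of the Results for Generalized Cross-Validation

By Lemma A.5(iii), $\widehat h\to0$ and $v(\widehat h)=O_P(M^{-1/6})$. Lemmas A.3(i) and A.4 show that $\widehat J$ is uniformly bounded and converges to $(u,u_x,u_{xx})$ in mean square over the grid. Together with (3), this proves Theorem 3.3(a).

For the remaining parts, define
$$\boldsymbol\Phi(e)=\mathbf f(u,u_x,u_{xx}+e)\{u_t-F(u,u_x,u_{xx}+e)\}.$$
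This is a polynomial in $e$ of degree at most four, with no constant term. We claim that, uniformly over $h\in[M^{-1/5},h_*]$ and with $v=v(h)$,
$$\mathbf z=\langle\boldsymbol\Phi(\xi-\ell)\rangle+O(h^{3/2})+o_P(h+v). \tag{15}$$
By Lemma A.4, the difference between $\mathbf z$ and the first term on the right is at most
$$CK^3h(h^{1/2}+\Lambda\sqrt v)+CK^2\|\widehat u_t-u_t\|.$$
Note that $v\le C$ and $h+v\ge cM^{-1/6}$.

First suppose that $\Lambda\sqrt v\le1$, so that $K\le2$. If $h\ge\Lambda^{-4}$, then $\Lambda\sqrt v\to0$. If $h<\Lambda^{-4}$, then $h\Lambda\sqrt v\le\Lambda\sqrt h\,(h+v)=o(h+v)$. In both cases (A2) gives (15).

Next suppose that $\Lambda\sqrt v>1$. Then $h\le C\Lambda M^{-1/5}$ and $K\le C\Lambda$. The difference is $o_P(\Lambda^{-2})$, and $\Lambda^{-2}<v$. This completes the proof of (15).

Now let $\Gamma>0$ and $h=\widehat h$. By Lemma A.5(iii),
$$v/h\longrightarrow\frac{5a\Gamma}{8\gamma-5}.$$
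Expand $\boldsymbol\Phi(\xi-\ell)$ into monomials in $\xi$ and $\ell$. They fall into four groups.

- The terms containing only $\ell$ sum to $h(\mathbf b+o_P(1))$. This follows by substituting $x=\sqrt2hy$ near the left end, and its mirror image near the right end, in the Riemann sums.
- The terms containing both $\ell$ and $\xi$ are $O_P(h\Lambda\sqrt v)=o_P(h)$, because $|\ell|_1\le Ch$.
- The pure term in $\xi$ is $O_P(\Lambda\sqrt{v/N})$. The pure terms in $\xi^3$ and $\xi^4$ are $O_P(\Lambda^3v^{3/2})$. All three are $o_P(h)$.
- The coefficient of $\xi^2$ is $-(\partial_r\mathbf f\,\partial_rF+\frac12\mathbf f\,\partial_r^2F)$. By Lemma A.3(ii), this term equals $-v(\mathbf c+o_P(1))$.

This proves (5). The assertions about $\widehat{\boldsymbol\beta}$ follow from (3) and $\widehat{\mathbf G}\to\mathbf G$.

For the heat equation,
$$\mathbf b_r=\sqrt2\,\nu\Gamma\int_0^\infty\psi(1-\psi)\,dy=a\nu\Gamma,\qquad\mathbf c_r=\nu.$$
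Since $\widehat\nu-\nu=\mathbf z_r/\|\widehat u_{xx}\|^2$ and $\|\widehat u_{xx}\|^2\to E$, part (c) follows. □

## H Proof of the Lower Bound

All estimates in this appendix are uniform over $h\in[M^{-1/5},h_*]$, and $v=v(h)$. For the feature in (6), $\Phi_j(e)=-\nu f_je$. Also $\Phi_r(e)=-\nu(u_{xx}+e)e$.

Let $A\ne0$ be the left side of (6). A Riemann sum gives $\langle f_j\ell\rangle=\sqrt2h\{A+O(h)+o(1)\}$. By Lemma A.3(i), both $\langle f_j\xi\rangle$ and $\langle u_{xx}\xi\rangle$ are $o_P(h+v)$. After decreasing $h_*$, (15) gives
$$|\mathbf z_j|\ge ch-o_P(h+v). \tag{16}$$

By (2) and $\mathbf R\preceq\mathbf I$,
$$\|\xi\|^2\ge\frac{\sigma^2}{Mh^4}\sum_k(s_k-s_k^2)U_k.$$
For $h\le M^{-1/7}$, Lemmas A.1 and A.5(i) show that the right side is $v(1+o_P(1))$. For larger $h$, we have $v=o(h)$. In both cases $\|\xi\|^2\ge v-o_P(h+v)$. Moreover,
$$\|\xi-\ell\|^2\ge\tfrac12\|\xi\|^2-\|\ell\|^2,\qquad\|\ell\|^2+|\langle u_{xx}\ell\rangle|\le Ch.$$
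Using (15) again, we obtain
$$|\mathbf z_r|\ge cv-Ch-o_P(h+v). \tag{17}$$
Add a small multiple of (17) to (16). With probability tending to one, this gives $|\mathbf z|\ge c(h+v)$ for all $h$ in the range.

By (3) and Lemma A.4, every minimizer satisfies
$$|\mathbf z|\le CK^4\big(\lambda+|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*|\big).$$
If $\Lambda\sqrt v\le1$, then $(h+v)/K^4\ge cM^{-1/6}$. Otherwise $\Lambda^{-2}<v\le C$, so $(h+v)/K^4\ge c\Lambda^{-6}$, which exceeds $M^{-1/6}$ for large $M$. This proves Theorem 3.4. □
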